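# Sketched Spectra: The Number of Compressive Measurements Needed to Tell Two Sets of Singular Values Apart

Claude

*Autonomous unpublished manuscript*

## Abstract

A data matrix $X$ is held column by column at $n$ sensors and observed only through a sketch $Y=\Phi X$. Gilbert, Park and Wakin showed that about $k/\epsilon^2$ rows preserve the singular values of any rank-$k$ matrix to relative error $\epsilon$. We determine, for *every* pair of spectra, how many rows are needed to tell them apart, up to a polylogarithmic factor.

Let $\lambda,\mu$ be two lists of $k$ squared singular values, and let

$$K_m=\Big\{w\in\mathbb C:\ \sum_i\frac{\lambda_i^2}{|w-\lambda_i|^2}+\sum_i\frac{\mu_i^2}{|w-\mu_i|^2}>m\Big\}.$$

Let $m^*$ be the first $m$ for which a holomorphic function $F$ with $\int_{K_m}|F'|^2\le1$ can separate $\sum F(\lambda_i)$ from $\sum F(\mu_i)$ by $1$. Then $O(m^*)$ rows of Gaussians, or of four-wise independent signs, suffice. No sketching matrix and no decoder succeed with fewer than $m^*/O(\log^{20}2k)$ rows.

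Nothing is assumed about gaps, multiplicities, the condition number, or the ratio $m/k$. The same formula gives the sample complexity of testing between two Gaussian covariance spectra with unknown eigenvectors. We apply the test to Laplacian spectra of streaming graphs.

## 1. Introduction

Let $X$ be an $N\times n$ matrix whose columns are signals recorded by $n$ sensors. Its singular values describe how the energy of the data is divided among its principal directions. When the signals are too long to transmit, each sensor can multiply its column by a common $m\times N$ random matrix $\Phi$ and send the result.

Gilbert, Park and Wakin [10] proved that, for $X$ of rank $k$, the singular values of $Y=\Phi X$ have relative error $\epsilon$ once $m$ is about $k/\epsilon^2$. Their stated aim was to make $m$ as small as possible.

That is a worst-case bound, and the cost of a particular question can be very different. Suppose we must decide which of two spectra $X$ has.

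- If the spectra decay geometrically and differ in one entry by a factor $1+\epsilon$, then $O(k+\epsilon^{-2})$ rows suffice.
- If one spectrum is flat and the other has one entry raised by that factor, the cost is about $k/\epsilon^2$.
- If both lie in $[1-\epsilon,1+\epsilon]$ and first differ, substantially, in their $r$th moments, the cost is about $k^{1-2/r}/\epsilon^2$.

General spectra mix these behaviors at many scales, and small differences at different places add up.

We show that one formula covers every case. With $m$ rows, the spectrum is blurred into a region $K_m$ of the complex plane. The sketch can compare sums $\sum F(\lambda_i)$ for functions $F$ holomorphic on that region, with noise measured by the Dirichlet integral of $F$. Up to a polylogarithmic factor in $m$, it can detect no other difference between two spectra.

The test is a linear function of a debiased characteristic polynomial. The lower bound is the harder half, because the two spectra may differ in every entry. We join them by a long path that moves one entry at a time. We then correct the acceptance probability of an arbitrary test by a truncated exponential series, and show that the corrected quantity is almost constant along the path.

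Section 2 defines the problem and the formula, and Section 3 reviews earlier work. Section 4 states and proves the main result. Section 5 treats streaming graphs.

## 2. Problem Setup

A *spectrum* is a multiset of $k$ nonnegative numbers. A real $N\times n$ matrix $X$, with $N,n\ge k$, *has spectrum* $\lambda$ if its rank is at most $k$ and its top $k$ squared singular values are the entries of $\lambda$.

Fix two different spectra $\lambda$ and $\mu$. A decoder sees $\Phi$ and $Y=\Phi X$, and must say which of the two $X$ has. The singular vectors are unknown and arbitrary. The letters $C,c$ denote positive absolute constants.

Our lower bound allows any distribution for $\Phi$. Our upper bound needs only the following property.

**Definition 1.** An $M\times N$ random matrix is *admissible* if its rows $\varphi_l^T/\sqrt M$ are independent, $\mathbb E\varphi_l\varphi_l^T=\mathrm{Id}$, and $\operatorname{Var}(\varphi_l^TB\varphi_l)\le2\|B\|_F^2$ for every matrix $B$.

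Gaussian rows qualify, as do rows of four-wise independent signs.

Define

$$A(w)=\sum_{\lambda_i>0}\frac{\lambda_i^2}{|w-\lambda_i|^2}+\sum_{\mu_i>0}\frac{\mu_i^2}{|w-\mu_i|^2},\qquad K_m=\{w\in\mathbb C:A(w)>m\}.$$

The set $K_m$ is bounded and open, and it contains all nonzero entries. The function $A$ strictly decreases as $w$ moves vertically away from the real axis. Hence each component of $K_m$ is simply connected and meets $\mathbb R$ in an interval. Note that $A(0)$ is the total number of nonzero entries.

**Definition 2.** Let

$$d_m=\sup\Big\{\Big|\sum_iF(\lambda_i)-\sum_iF(\mu_i)\Big|:\ F\text{ holomorphic on }K_m,\ \int_{K_m}|F'|^2\le1\Big\},$$

where the integral is with respect to area. We require $F(0)=0$; this is only a convention when $0\notin K_m$. Let $m^*=m^*(\lambda,\mu)$ be the least integer $m\ge1$ with $d_m\ge1$.

The quantity $d_m$ is nondecreasing in $m$. If it is finite, locally constant functions $F$ show that each component of $K_m$ holds equally many entries of $\lambda$ and of $\mu$. This fails for large $m$, so $m^*$ is finite.

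## 3. Related Work

### 3.1 Worst-Case Bounds for Sketches

Besides [10], Andoni and Nguyen [1] and Swartworth and Woodruff [20] bound the eigenvalue error of sketches uniformly over the input. Li, Nguyen and Woodruff [15] and Li and Woodruff [16] prove lower bounds for matrix norms from specially constructed inputs. These results do not give the cost of an arbitrary pair of spectra.

### 3.2 Inference from Sample Eigenvalues

A Gaussian sketch is a sample from a normal distribution with covariance $X^TX$. El Karoui [8], Ledoit and Wolf [14], and Kong and Valiant [13] estimate the population spectrum. Rao, Mingo, Speicher and Edelman [19] test it using traces of powers. For a single spectrum, the region $K_m$ appears in the Marchenko–Pastur equation and in the theory of exact separation [3].

The closest earlier results concern a bounded number of spikes, in the limit where $m/k$ converges. Onatski, Moreira and Hallin [18] find the optimal test against a spike in a flat spectrum. Dobriban [7] finds the best linear spectral statistic over a general background. In their settings these results have sharp constants, which ours does not. We know of no earlier characterization for two arbitrary spectra.

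### 3.3 Relation to Moment Matching

Recent lower bounds construct spectra with many equal moments. Yang [22] does so for sketches of Schatten norms. For quantum spectrum estimation, see Fanizza, O'Donnell and Wadhwa [9] and Wang [21], and the matching algorithm of Bakshi, Singh and Tan [4].

Yang integrates Fisher information along a path of spectra designed to preserve moments exactly. We also use a path. Our endpoints are given, however, and our path need not be short in the Fisher metric.

### 3.4 Borrowed Tools

The expectation of the characteristic polynomial of a sketch is a finite free convolution [17]. Bordenave, Chafaï and García-Zelada [6] use second moments of a characteristic polynomial to study its zeros. Cycle statistics appear in [5, 13]. Almost analytic extension is standard [11].

## 4. Main Result

### 4.1 Proposed Algorithm and Measurement Bounds

Let $e_r$ be the $r$th elementary symmetric function of the eigenvalues of $YY^T$.

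> **Algorithm 1: Comparing two spectra from a sketch.**
> **Input:** a sketch $Y$ with $M$ rows, and candidates $\lambda,\mu$.
> 1. Compute the singular values of $Y$.
> 2. Form $\displaystyle\widehat P(w)=\sum_{r=0}^M\frac{(-M)^r\,e_r}{M(M-1)\cdots(M-r+1)}\,w^{-r}$.
> 3. Apply a linear functional to $\widehat P$ and compare its real part with a threshold.

The functional and the threshold depend only on $\lambda,\mu,M$. They are constructed in Section 4.2.1.

**Theorem 1.** *There is an absolute constant $C$ such that the following hold for any two different spectra $\lambda,\mu$ with $k$ entries.*

1. *(Sufficiency) If $\Phi$ is admissible and has $M\ge Cm^*$ rows, then Algorithm 1 is correct with probability at least $0.9$ on every $X$ with spectrum $\lambda$ or $\mu$.*
2. *(Necessity) Let $m<m^*/(C\log^{20}2k)$, and let $N$ be large enough in terms of $m$ and $k$. For every distribution of $m\times N$ matrices $\Phi$ and every decoder, some $X$ with spectrum $\lambda$ or $\mu$ is classified correctly with probability less than $2/3$.*

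**Proof:** See Section 4.2.

The proof gives the same bounds for the number of Gaussian samples needed to test between covariance spectra $\lambda$ and $\mu$ when the eigenvectors are unknown. The next corollary yields the three examples of the introduction.

**Corollary 1.**

*(a) If $w>0$ is not an entry and the two spectra have different numbers of entries above $w$, then $m^*\le\lceil A(w)\rceil$.*

*(b) Suppose all entries lie in $[1-\epsilon,1+\epsilon]$, with $\epsilon\le1/2$. Put $\Delta_r=\sum(\lambda_i-1)^r-\sum(\mu_i-1)^r$ and $\Delta=\sup_r|\Delta_r|^{1/r}$. Then $m^*\ge ck/\max(\Delta,\epsilon)^2$. If $\Delta\ge C\epsilon$, then also $m^*\le\lceil Ck/\Delta^2\rceil$.*

*Proof.* (a) For $m\ge A(w)$, the vertical line through $w$ misses $K_m$. Hence $d_m=\infty$.

(b) The set $K_m$ lies between the discs about $1$ of radii $\sqrt{k/2m}-\epsilon$ and $\sqrt{9k/2m}+\epsilon$. On a disc of radius $\rho>\epsilon$, the square of the supremum in Definition 2 is $\sum_r\Delta_r^2/(\pi r\rho^{2r})$. This is below $1$ if $\rho\ge2\Delta$, and above $1$ if $\rho\le\Delta/3$. ∎

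### 4.2 Proof of Theorem 1

#### 4.2.1 Proof of Statement 1

Put $m=m^*$, and let $\nu\in\{\lambda,\mu\}$ be the true spectrum. Define the rational functions

$$P_\nu(w)=\prod_i\Big(1-\frac{\nu_i}{w}\Big),\qquad h=\frac{P_\mu}{P_\lambda}-1,\qquad x_i(w)=\frac{\nu_i}{w-\nu_i},\qquad x_I=\prod_{i\in I}x_i .$$

**Lemma 1.** *There are centered random variables $\zeta_I$, for $1\le|I|\le M$, with the following properties. With $Z=\sum\zeta_Ix_I$, the expansions of $\widehat P$ and $P_\nu(1+Z)$ in powers of $1/w$ agree through order $M$. For all complex $c_I$,*

$$\mathbb E\Big|\sum_Ic_I\zeta_I\Big|^2\le\sum_I\frac{2^{|I|}}{\binom M{|I|}}|c_I|^2\le\sum_{s\ge1}s!\Big(\frac{2e}M\Big)^s\sum_{|I|=s}|c_I|^2.\tag{1}$$

*Proof.* Let $U$ hold the top $k$ left singular vectors of $X$. Put $E_l=U^T\varphi_l\varphi_l^TU-\mathrm{Id}$ and $S=\mathrm{Id}+M^{-1}\sum_lE_l$. Then $e_r=\sum_{|J|=r}\det S_J\prod_{j\in J}\nu_j$.

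Let $D_J$ be the mixed discriminant, the symmetric multilinear form with $D_J(B,\dots,B)=\det B_J$. For $|I|=s$, define $(-1)^s\zeta_I$ as the average of $D_I(E_{l_1},\dots,E_{l_s})$ over all $s$-sets of rows. Put $\zeta_\emptyset=1$.

By Cauchy–Binet, $M^r\det S_J/(M\cdots(M-r+1))$ is the average of $D_J(\mathrm{Id}+E_{l_1},\dots,\mathrm{Id}+E_{l_r})$ over all $r$-sets of rows. Polarizing $\det(\mathrm{Id}+B)_J=\sum_{I\subseteq J}\det B_I$ shows that this average equals $\sum_{I\subseteq J}(-1)^{|I|}\zeta_I$. The agreement of coefficients follows.

Terms from different sets of rows are orthogonal. The tensors $D_I$ with $|I|=s$ are orthonormal, since they have disjoint supports and $s!^2$ entries of modulus $1/s!$. The $E_l$ are independent, with covariance at most twice the identity. So one $s$-set of rows has second moment at most $2^s\sum_{|I|=s}|c_I|^2$. Averaging over the sets gives (1). ∎

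Put $q=(P_\nu/P_\lambda)(1+Z)$. When the rank exceeds $M$, the sketch gives only the first coefficients of $q$. The next lemma shows that these suffice.

**Lemma 2.** *Let $0<a\le4m$, and suppose $|h|\le1/2$ on $\{A\le a\}$. There is a rational function $\hat q$, linear in $\widehat P$, such that with probability at least $0.99$ we have $|\hat q-q|\le2^{-M}$ on $\{A\le a\}$.*

*Proof.* If $A(0)\le M$, take $\hat q=\widehat P/P_\lambda=q$.

Otherwise choose $\varrho>0$ with $A(-\varrho)=a$. Since $A(w)\ge A(-|w|)$, the set $\{A\le a\}$ lies in $\{|w|\ge\varrho\}$. Call an entry *large* if it exceeds $\varrho/8$, and *small* otherwise. There are at most $Cm$ large entries. The squares of the small entries sum to at most $Cm\varrho^2$.

Let $\tau_\nu$ be the sum of the small entries of $\nu$. Then

$$\log\frac{P_\nu(-\varrho)}{P_\nu(-2\varrho)}=\frac{\tau_\nu}{2\varrho}+O(m).$$

Since $|h|\le1/2$ at both points, $|\tau_\lambda-\tau_\mu|\le Cm\varrho$.

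Let $H=\prod_{\lambda_i\text{ large}}(1-\lambda_i/w)$. The function $Hq$ is holomorphic for $|w|>\varrho/8$, and $\widehat P$ determines its expansion through order $M$. Define $H\hat q$ to be that truncated expansion.

By (1), $\mathbb E|P_\nu(1+Z)|^2\le\prod_i(|1-\nu_i/w|^2+2|\nu_i/w|^2)$. Consider the circle $|w|=\varrho/4$. There the factor of a large entry is at most $C(1+\nu_i/\varrho)^2$. The factor of a small entry has the form

$$(1+\nu_i/\varrho)^2\exp\big(-2\nu_i\operatorname{Re}(1/w+1/\varrho)+O(\nu_i^2/\varrho^2)\big),$$

and so does $|1-\nu_i/w|^2$. Therefore $\mathbb E|Hq|^2\le e^{Cm}H(-\varrho)^2$ on the circle. By Markov's inequality and Cauchy's estimate, with probability at least $0.99$,

$$|H(\hat q-q)|\le e^{Cm}H(-\varrho)\,(\varrho/4|w|)^M\qquad\text{for }|w|\ge\varrho .$$

For a large entry, $\dfrac{1+\lambda_i/\varrho}{|1-\lambda_i/w|}\le\dfrac{9|w|}{\varrho}\cdot\dfrac{\lambda_i}{|w-\lambda_i|}$. Hence $H(-\varrho)/|H(w)|\le(9|w|/\varrho)^{Cm}e^{A(w)}$. The claim follows for $M\ge Cm$. ∎

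Let $a$ be the minimum of $A$ on the nonempty compact set $\{|h|=1/2\}$. Moving vertically toward infinity, where $h$ vanishes, shows that $|h|\le1/2$ on $\{A\le a\}$.

**Case 1: $a\le4m$.** Let $w$ attain the minimum. By (1), $\mathbb E|Z(w)|^2\le\sum_{s\ge1}(8em/M)^s$. So with probability at least $0.9$, the value $\hat q(w)$ is within $1/5$ of $1$ if $\nu=\lambda$, and within $1/5$ of $1+h(w)$ if $\nu=\mu$. This decides the question.

**Case 2: $a>4m$.** Let $K=\{A\ge2m\}$, a compact subset of $K_m$. For $\psi$ holomorphic near $K$ and $f$ rational with poles in $K$, let $[\psi,f]$ be the sum of the residues of $\psi f$ in $K$. If $\tilde f\in W^{1,2}_{\rm loc}$ equals $f$ off $K$, Stokes' theorem gives

$$[\psi,f]=\frac1\pi\int_K\psi\,\bar\partial\tilde f.\tag{2}$$

Put $b=\sup\{|[\psi,h]|:\|\psi\|_{L^2(K)}\le1\}$. This is finite, because the poles of $h$ are interior to $K$.

*The signal.* We show that $b\ge c$. By Hahn–Banach there is $f\in L^2(K)$ of norm $\pi b$ with $[\psi,h]=\pi^{-1}\int_K\psi f$ for all $\psi$. Its Cauchy transform $U(w)=\pi^{-1}\int_Kf(z)/(w-z)$ lies in $W^{1,2}_{\rm loc}$ and satisfies $\bar\partial U=f$ and $\|\partial U\|_2=\|f\|_2$ [2, Ch. 4]. Taking $\psi(z)=1/(w-z)$ shows that $U=h$ off $K$.

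Let $\tilde h$ be $U$ followed by nearest-point projection onto $\{|z|\le1/2\}$, and let $V=\log(1+\tilde h)$. Then $\tilde h=h$ off $K$, and $\|\nabla\tilde h\|_2+\|\nabla V\|_2\le Cb$. For $F$ as in Definition 2, integrate over a cycle in $K_m$ surrounding $K$:

$$\sum F(\mu_i)-\sum F(\lambda_i)=\frac1{2\pi i}\oint FV'\,dw=-\frac1\pi\int_KF'\,\bar\partial V .$$

Hence $1\le d_m\le Cb$.

Fix $\psi$ with $\|\psi\|_{L^2(K)}\le1$ and $[\psi,h]\ge b/2$. The mean of $[\psi,q]$ is $0$ if $\nu=\lambda$, and at least $b/2$ if $\nu=\mu$.

*The noise.* For $\nu_i>0$, let $\rho_i=\operatorname{dist}(\nu_i,\mathbb C\setminus K)$ and

$$\tilde x_i(w)=\frac{\nu_i\,\overline{(w-\nu_i)}}{\max(|w-\nu_i|,\rho_i)^2}.$$

This equals $x_i$ off $K$. Let $w^*$ be the point nearest to $w$ in the closure of $\mathbb C\setminus K$. Then $|w^*-\nu_i|\le3\max(|w-\nu_i|,\rho_i)$, so

$$\sum_i|\tilde x_i(w)|^2\le\sum_i\frac{\nu_i^2}{\max(|w-\nu_i|,\rho_i)^2}\le9A(w^*)\le18m .$$

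The derivative $\bar\partial\tilde x_i$ equals $\nu_i/\rho_i^2$ on the disc of radius $\rho_i$ about $\nu_i$, and vanishes elsewhere. By Cauchy–Schwarz,

$$\sum_i\Big|\int f\,\bar\partial\tilde x_i\Big|^2\le18\pi m\|f\|_2^2\qquad\text{for every }f\in L^2(K).$$

Let $g=1$ if $\nu=\lambda$, and $g=1+\tilde h$ if $\nu=\mu$. Put $c_I=[\psi,(P_\nu/P_\lambda)x_I]$. By (2),

$$\pi c_I=\int_K\psi\,\tilde x_I\,\bar\partial g+\sum_{i\in I}\int_K\psi g\,\tilde x_{I\setminus i}\,\bar\partial\tilde x_i .$$

The two preceding bounds give $\sum_{|I|=s}|c_I|^2\le C(b^2+s^2)(18m)^s/s!$. By (1) and $b\ge c$, the variance of $[\psi,q]$ is at most $Cb^2m/M$.

*The truncation.* Use Lemma 2 at level $4m$; only the case $A(0)>M$ needs attention. Apply (2) to $\hat q-q$, multiplied by a Lipschitz function of $A/m$ that is $1$ for $A\le2m$ and $0$ for $A\ge4m$. This gives

$$|[\psi,\hat q-q]|\le C2^{-M}m^{-1}\|\nabla A\|_{L^2(A\le4m)} .$$

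Now $|\nabla A|^2\le4A\sum|x'|^2$, where $x$ runs over the functions $x_i$ of both spectra. Each nonzero $x$ is injective, so $\int|x'|^2\le\pi\sup|x|^2$ on $\{A\le4m\}$. The large entries contribute $O(m^2)$ in total and the small ones $O(m)$. The error is therefore at most $C\sqrt m\,2^{-M}$.

By Chebyshev's inequality, comparing $\operatorname{Re}[\psi,\hat q]$ with $b/4$ succeeds with probability at least $0.9$. ∎

#### 4.2.2 Proof of Statement 2

Let $g_1,\dots,g_k$ be independent standard Gaussian vectors in $\mathbb R^m$, and put $\mathbf W_\nu=\sum_i\nu_ig_ig_i^T$. Set

$$R=\lceil C_0\log2k\rceil,\qquad m_1=R^{10}m,\qquad m_2=R^{20}m.$$

The absolute constant $C_0$ is chosen last. The constants $C,c$ do not depend on it.

**Proposition 1.** *If $d_{m_2}\le1$, then $d_{\rm TV}(\mathbf W_\lambda,\mathbf W_\mu)\le CR^{-4}$.*

To deduce Statement 2, give $X=U\Sigma V^T$ independent Haar distributed singular vectors, and condition on $\Phi$. We may assume that $\Phi$ has $m$ orthonormal rows. As $N\to\infty$, the matrix $\sqrt N\,\Phi U$ converges in total variation to an $m\times k$ standard Gaussian matrix [12].

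The law of $Y$ is invariant under right rotations, so $YY^T$ is a sufficient statistic. The law of $NYY^T$ converges to that of $\mathbf W_\nu$. If $m_2<m^*$, the average success probability is thus at most $1/2+CR^{-4}+o(1)<2/3$.

We prove Proposition 1 in seven steps.

**Step 1: Coordinates and scales.** If $0\notin K_{m_2}$, the two spectra have equally many zeros. In that case we discard the zeros and write $k$ for the number of remaining entries, leaving $R$ unchanged.

Put $\varrho=0$ if $A(0)\le m_1$. Otherwise define $\varrho>0$ by $A(-\varrho)=m_1$. We use the coordinate $z=\log(w+\varrho)$. An entry $\nu$ becomes a *point* $p=\log(\nu+\varrho)$ with *weight*

$$\omega(p)=(1-\varrho e^{-p})^2=\frac{\nu^2}{(\nu+\varrho)^2}\le1.$$

Let $t$ and $t'$ be the increasing lists of points of $\lambda$ and $\mu$. Their total weight is at most $\min(m_1,2k)$, and $A=\sum_p\omega(p)|e^{z-p}-1|^{-2}$.

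We have $A\le m_1$ where $\operatorname{Re}(w+\varrho)\le0$. So $K_{m_2}$ is mapped conformally onto a set $\mathcal K$. Since $|e^{\zeta}-1|^{-1}\le C(1+|\zeta|^{-1})$ for $|\operatorname{Im}\zeta|\le\pi/2$,

$$\sum_p\omega(p)|z-p|^{-2}\ge cm_2\qquad(z\in\mathcal K).\tag{3}$$

Let $\Omega(y,r)$ be the total weight within distance $r$ of $y\in\mathbb R$, and let $\eta=(R^3/m_1)^{1/2}$. Call $y$ *crowded* if $\Omega(y,r)\ge m_1r^2$ for some $r\in\{\eta,2\eta,4\eta,\dots\}$. Let $r(y)$ be the largest such $r$, or $\eta$ if there is none. Then $r(y)\le\min(1,\sqrt{2k}\,\eta)$, and

$$\Omega(y,r)\le4m_1r^2\qquad\text{for all }r\ge r(y).\tag{4}$$

For each radius $r$, choose a maximal $r$-separated set among the crowded $y$ with $r(y)=r$. This gives *balls* $B_a=[y_a-r_a,y_a+r_a]$ that cover all crowded points. If $\varrho>0$, add one more ball $B_\star$, with center $y_\star=\log\varrho$ and radius $1$. It also satisfies (4) and the bound on radii, because $m_1<2k$ in this case.

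Let $\mathcal U$ be the union of the balls, and let $2B_a$ be the concentric double of $B_a$. There are $O(\log2k)$ radii. So every real number lies in at most $R$ doubles, and there are at most $3kR$ balls. Let $\ell(x)$ be the minimum of $r(x)$ and of the $r_a$ with $x\in2B_a$.

Call a component of $\mathcal K$ *narrow* if it contains a real number outside $\mathcal U$.

**Lemma 3.** *(a) If $x+iv\in\mathcal K$, then $|v|\le\ell(x)/R^4$.*

*(b) A component containing a real $y\notin\mathcal U$ lies within distance $CR^{-2}\eta$ of $y$ and holds at most $7R^3$ points. Moreover $\varrho\le e^{y-1}$.*

*Proof.* (a) Let $r=\ell(x)$. There is a center $y$ with $|x-y|\le2r$ for which (4) holds at all radii at least $r$. The points within $4r$ of $y$ contribute at most $64m_1r^2/v^2$ to (3). The $j$th dyadic shell beyond them contributes at most $Cm_1\min(1,k4^{-j})$, for a total of at most $Cm_1R$. Since $m_2=R^{10}m_1$, we get $|v|\le CR^{-5}r$.

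(b) The points within $\eta$ of $y$ have total weight below $R^3$. Each has weight at least $1/7$, since either $\varrho=0$ or $y\notin B_\star$. For $|z-y|\le\eta/2$, the other points contribute at most $Cm_1R$ to (3).

So this part of $\mathcal K$ is covered by at most $7R^3$ discs of radius $CR^{-5}\eta$ about the nearby points. The diameters sum to at most $CR^{-2}\eta$, which bounds the component. Finally, if $\varrho>0$, all points are at least $y_\star$, so $y>y_\star+1$. ∎

**Step 2: Smooth test functions.** Let $\mathcal N_t(x)=\#\{i:t_i\le x\}$ and $\xi_0=\mathcal N_t-\mathcal N_{t'}$. Each component holds equally many points of $t$ and $t'$, so $\xi_0$ is supported in $\mathcal K\cap\mathbb R$.

The Dirichlet integral is conformally invariant, and the components are simply connected. The hypothesis $d_{m_2}\le1$ therefore says that

$$\Big|\int\psi\,\xi_0\,dx\Big|\le\|\psi\|_{L^2(\mathcal K)}\qquad\text{for all holomorphic }\psi\text{ on }\mathcal K.\tag{5}$$

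Say that a smooth function $f$ on $\mathbb R$ has *envelope* $\Gamma$ if $|f^{(j)}(x)|\le\Gamma(x)(R^3/\ell(x))^j$ for $0\le j\le R$.

**Lemma 4.** *Let $\xi$ be the restriction of $\xi_0$ to any union of components. If $f$ has envelope $\Gamma$, then*

$$\Big|\int f\xi\Big|\le CR^{-2}\Big[\Big(\int\Gamma^2\ell\Big)^{1/2}+\eta\sup\Gamma\Big].$$

*Proof.* Inequality (5) also holds for $\xi$. Let $\tilde f(x+iv)=\sum_{j<R}f^{(j)}(x)(iv)^j/j!$. By Lemma 3(a),

$$\|\tilde f\|_{L^2(\mathcal K)}^2\le CR^{-4}\int\Gamma^2\ell,\qquad\sup_{\mathcal K}|\bar\partial\tilde f|\le R^{4-R}\,\eta^{-1}\sup\Gamma .$$

By (3), $\mathcal K$ is covered by $2k$ discs of radius $C\sqrt k\,\eta$. So its area is at most $Ck^2\eta^2$, and $\|\xi\|_1\le Ck^{5/2}\eta$.

Let $E$ be the Cauchy transform of $\mathbf 1_{\mathcal K}\bar\partial\tilde f$. Then $|E|\le Ck\eta\sup_{\mathcal K}|\bar\partial\tilde f|$, and $\tilde f-E$ is holomorphic on $\mathcal K$. Apply (5) to $\tilde f-E$. The terms involving $E$ total at most $Ck^{7/2}R^{4-R}\eta\sup\Gamma$. ∎

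**Step 3: Narrow components.** Let $\delta_{\mathcal C}$ be the norm of the functional in (5) on a component $\mathcal C$. Then $\sum\delta_{\mathcal C}^2\le1$. Fix a narrow component with $D$ points of each spectrum, and take $y$ as in Lemma 3(b).

For complex $z$ near $y$, put $v=(e^z-\varrho)/(e^y-\varrho)$ and

$$l_z(g)=v^{-m/2}\exp\big(\tfrac12(1-1/v)|g|^2\big).$$

For real $z$ this is the density of $N(0,v\,\mathrm{Id})$ relative to $N(0,\mathrm{Id})$. A Gaussian integral gives $\mathbb E|l_z|^{\alpha}\le\exp(Cm|z-y|^2)$ for $\alpha\in\{4,-2\}$ and $|z-y|\le c$.

Let $L(z_1,\dots,z_D)$ be the average of $\prod_il_{z_i}(g_i)$ over all orderings of the $z_i$. Put $\rho=R^2\eta$, so that $Dm\rho^2\le7$. On the polydisc $|z_i-y|<\rho$, the map $L$ is symmetric, holomorphic, and bounded by $C$ in $L^4$. It is therefore a holomorphic function of the power sums $p_j=\sum_i(z_i-y)^j$, $1\le j\le D$.

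Its domain contains the ball

$$\|p\|:=\sum_j\frac{|p_j|}{j\rho^j}<\frac12.$$

Indeed, $\prod_i(1-(z_i-y)u)$ is a truncation of $\exp(-\sum p_ju^j/j)$. For $p$ in this ball and $|u|\le1/\rho$, it is within $e^{1/2}-1$ of $1$, so it does not vanish.

The power sums $p,p'$ of our two lists have norm at most $CDR^{-4}\le1/4$. Testing with $\psi=j(z-y)^{j-1}$ gives $|p_j-p_j'|\le\delta_{\mathcal C}\sqrt{\pi j}\,(CR^{-2}\eta)^j$. By Cauchy's estimate, the corresponding densities $L_1,L_2$ satisfy

$$\|L_1-L_2\|_4\le C\|p-p'\|\le CR^{-4}\delta_{\mathcal C}.$$

Convexity gives $\|1/L_1\|_2\le C$. So their squared Hellinger distance is at most $\|L_1-L_2\|_4^2\,\|1/L_1\|_2\le CR^{-8}\delta_{\mathcal C}^2$.

The components contribute independent summands to $\mathbf W$, and squared Hellinger distance is subadditive over products. We may therefore replace the points of $t$ by those of $t'$ in all narrow components, at a cost of $CR^{-4}$ in total variation.

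Call the result $t^0$, and put $\xi=\mathcal N_{t^0}-\mathcal N_{t'}$. This function is supported in $\mathcal U$, and Lemma 4 applies to it.

**Step 4: A path from $t^0$ to $t'$.** For each ball choose two smooth functions with values in $[0,1]$:

- $\gamma_a$ equals $1$ on $B_a$, vanishes off $2B_a$, and is monotone on each side;
- $\theta_a$ increases from $0$ to $1$ within $B_a$.

By repeated mollification, we can make their $j$th derivatives at most $(CR/r_a)^j$ for $j\le R+1$. Lemma 4 then gives $|\int\theta_a'\xi|\le C/R\le1/10$.

Number the balls $1,\dots,L$ by increasing center, and put $\theta_0\equiv1$ and $\theta_{L+1}\equiv0$. For $\theta=(1-\tau)\theta_a+\tau\theta_{a+1}$ with $\tau\in[0,1]$, define

$$F_\theta(x)=\int_{(-\infty,x]}\big(\theta\,d\mathcal N_{t^0}+(1-\theta)\,d\mathcal N_{t'}\big)=\mathcal N_{t'}(x)+\theta(x)\xi(x)-\int_{-\infty}^x\theta'\xi .$$

This function is nondecreasing and ends within $1/10$ of $k$. So $\lfloor F_\theta+1/2\rfloor$ is the counting function of a list of $k$ points. The list is $t^0$ for $\theta=\theta_0$, and $t'$ for $\theta=\theta_{L+1}$.

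Put $J_a(x)=\mathbf 1_{B_a}(x)\int_{-\infty}^x\theta_a'\xi$, with $J_0=J_{L+1}=0$. Let $\mathcal Z_a$ be the union of the following balls, where they exist: $B_a$, $B_{a+1}$, the ball of index at most $a$ reaching farthest right, and the ball of index above $a$ reaching farthest left.

Every point of $\mathcal U$ between $y_a$ and $y_{a+1}$ lies in $\mathcal Z_a$ (with $y_0=-\infty$ and $y_{L+1}=\infty$). So off $\mathcal Z_a$, the function $\theta\xi$ is an integer independent of $\tau$, and the rounded counting function equals $\mathcal N_{t'}+\theta\xi$.

Increase $\tau$ in steps of $1/(2k)$. Consecutive counting functions differ by at most $1$, and only on $\mathcal Z_a$. Hence the intervals joining corresponding points of consecutive lists do not overlap, and they lie in $\mathcal Z_a$. Slide the points along these intervals one at a time; this keeps the list sorted.

We obtain a path of at most $Ck^3R$ *moves*, each inside $\mathcal U$ and of length at most $8\max_ar_a$. For every list $s$ on the path there are $a$ and $\tau$ with $|\mathcal N_s-F_\theta|\le2$ and

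$$\xi^s:=\mathcal N_s-\mathcal N_{t'}=\theta\xi-(1-\tau)J_a-\tau J_{a+1}+\varepsilon,\qquad|\varepsilon|\le2\cdot\mathbf 1_{\mathcal Z_a}.\tag{6}$$

Write $\omega_i=\omega(s_i)$. The *reservoir* of a ball $B_b$ is the set of indices $i$ with $s_i\in2B_b$. The reservoir of $B_\star$ is the set of all indices.

**Lemma 5.** *Everywhere on the path, the reservoir of $B_b$ has weight at least $m_1r_b^2/3$.*

*Proof.* Let $f=\omega\gamma_b$. For $b=\star$, first extend $\gamma_b$ by $1$ to the right of $y_\star$. The sum of $f$ over the points of $t$ and $t'$ is at least $m_1r_b^2$.

Both $f'$ and $(f\theta)'$ have an envelope made of at most three terms $CR\,r_a^{-1}\mathbf 1_{2B_a}$, plus $Ce^{y_\star-x}\mathbf 1_{x\ge y_\star}$ when $b=\star$. By Lemma 4, $|\int f'\xi_0|\le1$ and $|\int(f\theta)'\xi|\le1$.

The first bound gives $\int f\,d\mathcal N_{t'}\ge(m_1r_b^2-1)/2$. The second shows that $\int f\,dF_\theta$ differs from this integral by at most $1$. Since $f$ has total variation $O(1)$, we get $\sum_if(s_i)\ge m_1r_b^2/2-C$. Finally, $m_1r_b^2\ge R^3$. ∎

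Split the indices into residue classes modulo $R(R+1)$. Group the classes into $R+1$ *colors* of $R$ classes each. A reservoir consists of consecutive indices with monotone weights in $[0,1]$, so its weights in any two classes differ by at most $1$. Hence

$$\text{each class has weight at least }R^8mr_b^2/4\text{ in the reservoir of }B_b.\tag{7}$$

**Step 5: Cycle statistics.** Fix a measurable function $T$ on symmetric matrices with $|T|\le1$. Fix a list $s$ on the path, and let $\nu_i=e^{s_i}-\varrho$.

Consider multilinear polynomials $f=\sum_{I\ne\emptyset}f_I\mathsf x_I$ in formal variables $\mathsf x_1,\dots,\mathsf x_k$, with the Hilbert norm

$$\|f\|^2=\sum_I(2m)^{|I|}|f_I|^2.$$

This norm is multiplicative for polynomials in disjoint variables. Write $f\simeq f'$ if two expressions become the same rational function under the substitution $\mathsf x_i=\nu_i/(w-\nu_i)$.

For $I=\{i_1<\dots<i_r\}$, define

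$$\mathcal L(\mathsf x_I)=\tfrac12\operatorname{tr}\big[(g_{i_1}g_{i_1}^T-\mathrm{Id})\cdots(g_{i_r}g_{i_r}^T-\mathrm{Id})\big],$$

and extend linearly. For $f_1,\dots,f_q$ in pairwise disjoint variables, put

$$\langle f_1,\dots,f_q\rangle=\mathbb E\big[T(\mathbf W_\nu)\,\mathcal L(f_1)\cdots\mathcal L(f_q)\big].$$

**Lemma 6.** *(a) $|\langle f_1,\dots,f_q\rangle|\le\prod_l\|f_l\|$.*

*(b) The bracket is unchanged when $f_l$ is replaced by $f_l'\simeq f_l$, provided the variables stay disjoint.*

*(c) If $\nu_j>0$ and $\mathsf x_j$ occurs in no $f_l$, the derivative of the bracket in $\log\nu_j$ is $\langle\mathsf x_j,f_1,\dots,f_q\rangle$.*

*Proof.* (a) The $\mathcal L(\mathsf x_I)$ are orthogonal. The trace of a product of $r$ matrices is a tensor of squared norm $m^r$, and each factor has covariance at most twice the identity. So $\mathbb E|\mathcal L(f)|^2\le\|f\|^2$. The $\mathcal L(f_l)$ are independent.

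(b) Let $\Theta$ be real symmetric, with nonzero eigenvalues $\vartheta$. Under the normalized complex weight $\exp(i\nu_jg_j^T\Theta g_j/2)$, the matrix $g_jg_j^T-\mathrm{Id}$ has mean $(\mathrm{Id}-i\nu_j\Theta)^{-1}-\mathrm{Id}$. By independence and multilinearity,

$$\mathbb E\Big[e^{\frac i2\operatorname{tr}\Theta\mathbf W_\nu}\prod_l\mathcal L(f_l)\Big]=\mathbb E\big[e^{\frac i2\operatorname{tr}\Theta\mathbf W_\nu}\big]\prod_l\frac12\sum_\vartheta f_l\big|_{w=1/(i\vartheta)} .$$

The right side depends only on the rational functions. A finite signed measure is determined by its Fourier transform.

(c) The score of $N(0,\nu_j\mathrm{Id})$ with respect to $\log\nu_j$ is $(|g_j|^2-m)/2=\mathcal L(\mathsf x_j)$. ∎

**Step 6: Expressing the remaining distance in one color.** Let $u_y(w)=e^y/(w+\varrho-e^y)$. Then $\mathsf x_i\simeq\sqrt{\omega_i}\,u_{s_i}$, and direct computation gives

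$$u_y=e^{y-s_i}u_{s_i}+(e^{y-s_i}-1)\,u_{s_i}u_y .$$

Fix a color $\kappa$ and a ball $B_b$. Consider the indices of the $l$th class of $\kappa$ in the reservoir of $B_b$, and let $\Omega_l$ be their weight. Averaging the identity over them with weights $\omega_i/\Omega_l$ gives $u_y\simeq\alpha_l+\beta_lu_y$, where

$$\alpha_l=\frac1{\Omega_l}\sum_i\sqrt{\omega_i}\,e^{y-s_i}\mathsf x_i,\qquad\beta_l=\frac1{\Omega_l}\sum_i\sqrt{\omega_i}\,(e^{y-s_i}-1)\,\mathsf x_i .$$

For complex $y$ with $|y-y_b|\le3r_b$, (7) gives $\|\alpha_l\|\le CR^{-4}/r_b$ and $\|\beta_l\|\le CR^{-4}$. For $b=\star$ this uses $s_i\ge y_\star$ and $r_\star=1$.

Now iterate over the $R$ classes. Put

$$S_{\kappa,b}(y)=\sum_{l=1}^R\beta_1\cdots\beta_{l-1}\alpha_l,\qquad Q_{\kappa,b}(y)=\beta_1\cdots\beta_R.$$

On the same disc,

$$S_{\kappa,b}\simeq(1-Q_{\kappa,b})u_y,\qquad\|S_{\kappa,b}\|\le CR^{-4}/r_b,\qquad\|Q_{\kappa,b}\|\le R^{-R}.\tag{8}$$

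Order the balls by decreasing radius, and let $\chi_b=\gamma_b\prod_{a\text{ before }b}(1-\gamma_a)$. Then $\sum\chi_b\le1$, with equality on $\mathcal U$, and $|\chi_b^{(j)}|\le(CR^2/r_b)^j$ for $j\le R$. On $B_a$, only those $\chi_b$ with $r_b\ge r_a$ can be nonzero. Define

$$S_\kappa=\sum_b\chi_bS_{\kappa,b},\qquad U_\kappa=\int\xi^s(y)\,S_\kappa(y)\,dy .$$

The polynomial $U_\kappa$ uses only variables of color $\kappa$. It stands in for $\int\xi^su_y\,dy=\log(P_\nu/P_\mu)$.

**Lemma 7.** *Everywhere on the path:*

*(a) $\|U_\kappa\|\le CR^{-4}$.*

*(b) For $\kappa\ne\kappa'$, we have $U_\kappa-U_{\kappa'}\simeq f$ for a polynomial $f$ in these two colors with $\|f\|\le\delta:=k^2R^{-R}$.*

*Proof.* (a) Take a unit vector $v$, and let $f(y)$ be its inner product with $S_\kappa(y)$. Let $v_b$ be the norm of the part of $v$ on monomials contained in the reservoir of $B_b$. Then $\sum v_b^2\le R+1$. We pair $f$ with each term of (6).

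By (8) and Cauchy's estimate, $\theta f$ has envelope

$$\Gamma=CR^{-4}\sum_bv_br_b^{-1}\mathbf 1_{2B_b}.$$

The doubles overlap at most $R$ times, and $\ell\le r_b$ on $2B_b$. So $\int\Gamma^2\ell\le CR^{-6}$ and $\eta\sup\Gamma\le CR^{-3}$. Lemma 4 gives $|\int\theta f\xi|\le CR^{-5}$.

On any ball $B_a$ we have $|f|\le CR^{-4}/r_a$. Hence $|\int\varepsilon f|\le CR^{-4}$.

Finally, $\int J_af=\int\xi\,\theta_a'f_a$, where $f_a(x)=\int_x^{y_a+r_a}f$. The function $\theta_a'f_a$ has envelope $CR^{-3}r_a^{-1}\mathbf 1_{B_a}$. By Lemma 4 this term is at most $CR^{-5}$.

(b) By (8),

$$S_{\kappa,b}-S_{\kappa',b}\simeq S_{\kappa,b}Q_{\kappa',b}-S_{\kappa',b}Q_{\kappa,b}.$$

The right side has norm at most $CR^{-4-R}/r_b$. Integrate against $\chi_b\xi^s$, use $|\xi^s|\le k$, and sum over at most $3kR$ balls. ∎

**Step 7: An almost conserved quantity.** During a move of the point $s_j$, let $U_1,\dots,U_R$ be the polynomials of the colors other than the color of $j$. Define

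$$\Psi=\sum_{q=0}^R\frac1{q!}\langle U_1,\dots,U_q\rangle .$$

At the start of the path, $\Psi=\mathbb E\,T(\mathbf W_\nu)+O(R^{-4})$, with $\nu$ the spectrum of $t^0$. At the end $\xi^s=0$, so $\Psi=\mathbb E\,T(\mathbf W_\mu)$. We show that $\Psi$ barely changes in between.

By Lemmas 6 and 7, exchanging one color in a bracket for an unused color changes the bracket by at most $\delta$. So changing the list of colors between two moves changes $\Psi$ by $O(\delta)$.

During a move, the functions $S_\kappa$ in use are fixed. Put $\mathsf u_j=\mathsf x_j/\sqrt{\omega_j}$ and $b_q=\langle\mathsf u_j,U_1,\dots,U_q\rangle$. Since $s_j\in\mathcal U$, (8) gives

$$\frac{\partial U_\kappa}{\partial s_j}=-S_\kappa(s_j)\simeq-\mathsf u_j+\mathsf u_j\sum_b\chi_b(s_j)\,Q_{\kappa,b}(s_j).$$

Also $d\log\nu_j=ds_j/\sqrt{\omega_j}$. Apply the product rule and Lemma 6, and exchange one color in each resulting term. This yields

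$$\frac{\partial}{\partial s_j}\langle U_1,\dots,U_q\rangle=b_q-q\,b_{q-1}+O(q\,\delta\,\|\mathsf u_j\|).$$

The sum over $q$ telescopes, leaving $b_R/R!$, and $|b_R|\le(CR^{-4})^R\|\mathsf u_j\|$. Therefore

$$|d\Psi|\le C\delta\sqrt m\,|d\log\nu_j|.\tag{9}$$

If $\varrho=0$, a move changes $\log\nu_j$ by at most $C\sqrt k\,\eta\le C\sqrt{k/m}$. It then changes $\Psi$ by at most $C\delta\sqrt k$.

If $\varrho>0$, then $m\le2k$. The part of a move with $\nu_j\ge\varrho R^{-R}$ changes $\log\nu_j$ by at most $CR^2$. By (9) it changes $\Psi$ by at most $C\delta\sqrt k\,R^2$.

It remains to treat the part of a move with $\nu_j\le\varrho R^{-R}$. There each $U_\kappa$ changes by at most $R^{-R}$ in norm. To control the change in $\mathbf W_\nu$, we use the color of $j$, which occurs in none of $U_1,\dots,U_R$. By (7) for $B_\star$, this color contains $10m$ indices other than $j$ with $\omega_i\ge1/k$, and hence with $\nu_i\ge\varrho/\sqrt k$.

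Write their contribution to $\mathbf W_\nu$ as $GDG^T$, where $G$ is an $m\times10m$ Gaussian matrix and $D$ is diagonal. For symmetric $E$, the derivative of $GDG^T$ along the vector field

$$V(G)=\tfrac12E\,(GG^T)^{-1}GD^{-1}$$

is $E$. Since $\mathbb E\operatorname{tr}(GG^T)^{-1}\le1$, we have

$$\mathbb E\,\big|\operatorname{tr}(G^TV)-\operatorname{div}V\big|\le Cm^2\|E\|\,\|D^{-1}\|.$$

By Gaussian integration by parts, this also bounds the total variation distance between $GDG^T$ and $GDG^T+E$. Condition on the other Gaussian vectors, and take $E$ to be the change in $\nu_jg_jg_j^T$. Each bracket then changes by at most $Cm^3\sqrt k\,R^{-R}\le Ck^4R^{-R}$.

In all cases a move changes $\Psi$ by at most $Ck^4R^{2-R}$. There are at most $Ck^3R$ moves, so the total change is at most $Ck^7R^{3-R}\le R^{-4}$. Since $T$ was arbitrary, this and Step 3 prove Proposition 1, and with it Theorem 1. ∎

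## 5. Application to Spectral Analysis of Streaming Graphs

Consider a graph on $n$ vertices given by a stream of updates $(u,v,\Delta)$ to its edge weights, with nonnegative final weights. The sketch in [10] stores $m\times n$ numbers and saves space only when the Laplacian $L_G$ has low rank.

Algorithm 1 uses only $YY^T$. Writing $L_G=XX^T$, it is therefore enough to maintain the $M\times M$ matrix $\Phi L_G\Phi^T$. An update adds $\Delta(\Phi_u-\Phi_v)(\Phi_u-\Phi_v)^T$, where $\Phi_u$ is column $u$ of $\Phi$. With four-wise independent signs, each row of $\Phi$ needs a seed of $O(\log n)$ bits.

**Corollary 2.** *Suppose the spectrum of $L_G$ is one of $J$ known candidates, and $m^*\le m$ for every pair of them. Then it can be identified in one pass, with failure probability $\delta$, using $O(m^2\log(J/\delta))$ counters and $O(m\log(J/\delta))$ seeds.*

*Proof.* Keep $O(\log(J/\delta))$ independent sketches with $Cm$ rows each. Compare every pair of candidates by a majority vote of Algorithm 1. With probability at least $1-\delta$, the true candidate wins all of its comparisons. ∎

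No rank assumption is needed. The lower bound of Theorem 1 concerns general matrices, and we do not claim it for Laplacians.

## 6. Conclusion

The number of measurements per sensor needed to distinguish two spectra is governed by one explicit quantity, a dual Dirichlet norm on the region $K_m$. For every pair of spectra, a linear test on the debiased characteristic polynomial of a four-wise independent sketch comes within a polylogarithmic factor of the best sketch and decoder.

We have not shown that this factor can be removed, and we have not optimized its exponent. The theorem concerns pairs of spectra. Tests between large families of spectra, and the corresponding question for singular vectors, are not addressed here.

## References

[1] A. Andoni and H. L. Nguyen. Eigenvalues of a matrix in the streaming model. *SODA*, 2013.

[2] K. Astala, T. Iwaniec, and G. Martin. *Elliptic Partial Differential Equations and Quasiconformal Mappings in the Plane*. Princeton, 2009.

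[3] Z. Bai and J. W. Silverstein. *Spectral Analysis of Large Dimensional Random Matrices*. Springer, 2nd edition, 2010.

[4] A. Bakshi, A. V. Singh, and X. Tan. Optimal spectrum estimation. arXiv:2609.30171, 2026.

[5] D. Banerjee and Z. Ma. Asymptotic normality and analysis of variance of log-likelihood ratios in spiked random matrix models. arXiv preprint, 2018.

[6] C. Bordenave, D. Chafaï, and D. García-Zelada. Convergence of the spectral radius of a random matrix through its characteristic polynomial. *Probab. Theory Related Fields*, 2022.

[7] E. Dobriban. Sharp detection in PCA under correlations: all eigenvalues matter. *Ann. Statist.*, 2017.

[8] N. El Karoui. Spectrum estimation for large dimensional covariance matrices using random matrix theory. *Ann. Statist.*, 2008.

[9] M. Fanizza, R. O'Donnell, and C. Wadhwa. Spectrum estimation is almost as hard as tomography. arXiv:2607.29680, 2026.

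[10] A. C. Gilbert, J. Y. Park, and M. B. Wakin. Sketched SVD: Recovering spectral features from compressive measurements. arXiv preprint, 2012.

[11] B. Helffer and J. Sjöstrand. Équation de Schrödinger avec champ magnétique et équation de Harper. In *Schrödinger Operators*, Springer, 1989.

[12] T. Jiang. How many entries of a typical orthogonal matrix can be approximated by independent normals? *Ann. Probab.*, 2006.

[13] W. Kong and G. Valiant. Spectrum estimation from samples. *Ann. Statist.*, 2017.

[14] O. Ledoit and M. Wolf. Spectrum estimation: a unified framework for covariance matrix estimation and PCA in large dimensions. *J. Multivariate Anal.*, 2015.

[15] Y. Li, H. L. Nguyen, and D. P. Woodruff. On sketching matrix norms and the top singular vector. *SODA*, 2014.

[16] Y. Li and D. P. Woodruff. Tight bounds for sketching the operator norm, Schatten norms, and subspace embeddings. *APPROX/RANDOM*, 2016.

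[17] A. W. Marcus, D. A. Spielman, and N. Srivastava. Finite free convolutions of polynomials. *Probab. Theory Related Fields*, 2022.

[18] A. Onatski, M. J. Moreira, and M. Hallin. Asymptotic power of sphericity tests for high-dimensional data. *Ann. Statist.*, 2013.

[19] N. R. Rao, J. A. Mingo, R. Speicher, and A. Edelman. Statistical eigen-inference from large Wishart matrices. *Ann. Statist.*, 2008.

[20] W. Swartworth and D. P. Woodruff. Optimal eigenvalue approximation via sketching. *STOC*, 2023.

[21] Q. Wang. A unified complexity framework for quantum property testing. arXiv:2608.02600, 2026.

[22] L. F. Yang. Near-optimal bounds for sketching the Schatten norms. arXiv:2608.22247, 2026.
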